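\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill $\square$\medskip}
\newcommand{\proof}{\noindent\emph{Proof. }}
\newcommand{\items}{\mathcal{I}}
\newcommand{\SDB}{\mathcal{D}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\freq}{\mathit{freq}}

\title{Solver-Call Complexity of Mining\\ Maximal or Closed Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Itemsets that are maximal or closed under user constraints cannot be mined with a single SAT encoding unless $coNP\subseteq NP$. In this paper we ask how many solver calls an output-polynomial algorithm needs. We prove that $O(n)$ calls suffice with randomization, where $n$ is the number of items, however many itemsets have to be listed. With $w$ parallel calls per round, $O(1+n/\log(w+1))$ rounds suffice. We prove that both bounds are optimal when the constraints are black boxes, even if there are at most $n^2$ itemsets to list. We finally prove that listing polynomially many maximal itemsets is hard for $P^{NP}$ under randomized reductions, even if the only constraint is a minimum utility.
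\end{abstract}

\section{Introduction}

SAT and constraint solvers allow the user of an itemset miner to state arbitrary constraints. The user often wants only the itemsets that are maximal or closed among those satisfying the constraints \citep{bonchi}. \citet{bessiere} have proved that recognizing such an itemset is coNP-complete. They observe that existing methods are ``multi-shot'', and conclude that no ``one-shot'' method exists unless $coNP\subseteq NP$. This leaves open whether two shots are enough, or whether their number has to grow with the output.

Let $n$ be the number of items and $K$ the number of itemsets to list. The method of \citet{negrevergne} blocks each itemset it finds and makes at least $K+1$ calls. \citet{creignou} have shown how to list the minimal models of a formula with polynomial delay and an NP oracle, again with calls for every output. \citet{kocak18,kocak19} proceed by cardinality and make one all-solutions call per level. Replacing each of these by a binary search gives $O(n\log K)$ ordinary calls, which can be quadratic in $n$. For a single maximal set, $O(\log n)$ calls suffice \citep{janota}. We know of no earlier work that determines the number of calls needed to list all of them.

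In this paper we show that the answer is $\Theta(n)$. We prove that a randomized algorithm lists all maximal or closed itemsets in incremental polynomial time with $O(n)$ calls, and that a deterministic one does so with $O(n\log n)$ calls. We then prove that $\Omega(n)$ calls are necessary for black-box constraints. The proof uses no complexity assumption and gives the whole trade-off between rounds and parallel calls. In particular, the optimal number of all-solutions calls is $\Theta(n/\log n)$. We finally turn to explicit constraints and prove that the problem is hard for $P^{NP}$ even when its output is small.

Several of our tools are borrowed. Sampling candidates, climbing to undominated ones and discarding what they dominate is the scheme of the streaming skyline algorithm of \citet{dassarma}, in the spirit of \citet{clarkson}. We sample by the hashing of \citet{valiant} and use a union bound in the style of \citet{blumer}. Our lower bound counts changes of answer along a chain of instances, as in the mind-change technique \citep{beigel}. \citet{chakraborty} have proved lower bounds against solvers that return solutions for a different problem, approximate counting.

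Section~\ref{sec:def} defines the problem and the solver model. Section~\ref{sec:upper} presents the algorithms and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:explicit} deals with explicit constraints. Section~\ref{sec:concl} concludes.

\section{Preliminary Definitions and Solver Model}\label{sec:def}

We fix a set $\items$ of $n\geq 2$ items. Its non-empty subsets are the \emph{itemsets}, which we identify with vectors of $\{0,1\}^n$. A dataset $\SDB$ is a bag of itemsets, its \emph{transactions}, and $\freq(P)$ counts those that contain $P$. Given a set $C$ of constraints, each checkable in polynomial time, the \emph{theory} $\Th=\Th_\SDB(C)$ consists of the itemsets satisfying all of them. The size of the input is $N\geq n$. Logarithms are in base 2.

We say that $Q$ \emph{dominates} $P$, written $P\preceq Q$, if $P\subseteq Q$ when mining maximal itemsets, and if $P\subseteq Q$ and $\freq(P)=\freq(Q)$ when mining closed itemsets. Both relations are partial orders. A \emph{target} is a member of $\Th$ that no other member dominates. The task is to list the $K$ targets. For a set $L$ of targets, $U(L)$ is the set of members of $\Th$ dominated by no element of $L$. Thus $L$ contains all the targets if and only if $U(L)=\emptyset$.

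\begin{example}
Take the transactions $ABC$, $AB$ and $A$, and the constraint $|P|\leq 2$. The maximal itemsets are $AB$, $AC$ and $BC$. The closed itemsets are these three and $A$. When mining closed itemsets, $U(\{AB\})=\{A,C,AC,BC\}$.
\end{example}

A \emph{call} submits a Boolean circuit, or equivalently its CNF encoding, to a solver. The solver returns a satisfying assignment of its choice, or $\bot$ if there is none. An algorithm must work with every such solver. A \emph{round of width $w$} consists of at most $w$ calls, all written before any of them is answered. Rounds of width 1 are ordinary sequential calls.

The running time includes writing the calls and reading the answers, but not the work of the solver. An algorithm is \emph{output-polynomial} if its time is polynomial in $N$ and $K$. Without a limit on time no call is needed, since all itemsets can be inspected.

\section{On Mining with Few Calls}\label{sec:upper}

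\subsection{Background on optimization and hashing}

We need two standard facts.

\begin{lemma}\label{lem:opt}
Suppose that a circuit describes a set of feasible assignments, one of which is known, and an objective with values in $\{0,\dots,R\}$. An assignment maximizing the objective can be found in $\lceil\log(R+1)/\log(w+1)\rceil$ rounds of width $w$.
\end{lemma}

\proof
Keep an interval containing the optimum, and an assignment whose value is at least its left end. Split the interval into at most $w+1$ parts of nearly equal length. For every part but the first, ask for an assignment whose value is at least the left end of that part. Continue in the last part that succeeds, or in the first if none does.
\qed

A random \emph{$j$-cell} is the set $H$ of solutions of $j$ independent, uniformly random affine equations over $\mathbb{F}_2$. The events $x\in H$ have probability $2^{-j}$ and are pairwise independent. We say that $H$ \emph{isolates} $x$ in $U$ if $H\cap U=\{x\}$.

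\begin{lemma}[\citealp{valiant}]\label{lem:iso}
If $2|U|\leq 2^j<4|U|$, a random $j$-cell isolates any given $x\in U$ with probability at least $1/(8|U|)$.
\end{lemma}

\proof
The probability is at least $2^{-j}(1-|U|2^{-j})\geq 2^{-j-1}$.
\qed

\subsection{Our result}

A binary search over a range of size $\kappa^{O(1)}$ costs $O(\log\kappa)$ calls. We arrange that one such search either finds more than $\kappa$ targets or divides the number of remaining candidates by $\kappa$.

\begin{theorem}\label{th:rand}
For every $w\geq1$, there is a randomized algorithm that always lists each maximal/closed itemset of $\Th_\SDB(C)$ exactly once. The time before each output, and before stopping, is polynomial in $N$, $w$ and the number of earlier outputs. The algorithm uses $O(1+n/\log(w+1))$ rounds of width $w$, in expectation and with probability at least $1-2^{-8n}$.
\end{theorem}

\proof

\emph{Algorithm.}
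Start with $L=\emptyset$ and repeat the following phase, in which $U=U(L)$ and $\kappa=(|L|+n+w)^2$.
\begin{enumerate}
\item For each $j\in\{1,\dots,n+1\}$, draw $16n\kappa^2$ independent $j$-cells. Together with the whole space $\{0,1\}^n$, they form a list $H_1,\dots,H_q$.
\item Consider the following problem. For each $i\leq q$, either set $Q_i=\emptyset$, or choose $P_i\in U\cap H_i$ and $Q_i\in\Th$ with $P_i\preceq Q_i$. Maximize $\sum_i|Q_i|$ by Lemma~\ref{lem:opt}.
\item Let $M$ be the set of non-empty $Q_i$. If $M=\emptyset$, stop. Otherwise output $M$ and add it to $L$.
\end{enumerate}

\emph{Correctness.}
The choices for different $i$ do not interact, so each is optimal on its own. Hence $Q_i\neq\emptyset$ exactly when $H_i$ meets $U$. Such a $Q_i$ is a target, because a member of $\Th$ strictly dominating it would be larger and would also dominate $P_i$. It is not in $L$, because $P_i\in U$. Since the whole space is among the $H_i$, we have $M=\emptyset$ exactly when $U=\emptyset$. The algorithm is therefore correct, and it has at most $K+1\leq 2^n$ phases. Each phase takes time polynomial in $N$ and $\kappa$.

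\emph{Progress.}
Call a phase with $U\neq\emptyset$ \emph{growing} if $|M|>\kappa$, and \emph{shrinking} if $|U(L\cup M)|\leq|U|/\kappa$. We show that, whatever happened before, it is growing or shrinking with probability at least $1-2^{-9n}$.

For a family $M'$ of at most $\kappa$ itemsets, let $B(M')$ be the set of members of $U$ that no element of $M'$ dominates. There are at most $2^{n\kappa}$ such families. Choose $j\leq n+1$ as in Lemma~\ref{lem:iso}. If $|B(M')|>|U|/\kappa$, a $j$-cell isolates some member of $B(M')$ in $U$ with probability at least $1/(8\kappa)$. The probability that none of our $j$-cells does so is at most $e^{-2n\kappa}$. Since $\kappa\geq 9$,
\[
2^{n\kappa}e^{-2n\kappa}\leq 2^{-n\kappa}\leq 2^{-9n}.
\]
Outside an event of this probability, every set $B(M')$ of size above $|U|/\kappa$ has a member isolated by some $H_i$.

Suppose that this holds and that the phase is neither growing nor shrinking. Then the family $M$ returned by the solver is one of the families $M'$, and some $H_i$ isolates a member $P$ of $B(M)$. This forces $P_i=P$, so $Q_i\in M$ dominates $P$, a contradiction.

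\emph{Number of rounds.}
The objective takes at most $qn+1\leq\kappa^5$ values and $\kappa\geq w+1$. So a phase uses at most $6\log\kappa/\log(w+1)$ rounds. Every phase has
\[
\log\kappa\leq\Lambda:=2\log(2^n+n+w)=O(n+\log(w+1)).
\]
With probability at least $1-2^{-8n}$, every phase but the last is growing or shrinking. In that case we bound the sum of $\log\kappa$ over the phases as follows.
\begin{itemize}
\item The value $\kappa$ never decreases, and a growing phase at least squares it. The growing phases contribute at most $2\Lambda$.
\item The set $U$ starts with at most $2^n$ members and is non-empty when the last shrinking phase begins. The earlier shrinking phases contribute at most $n$, and that one at most $\Lambda$.
\item The final phase contributes at most $\Lambda$.
\end{itemize}
The sum is at most $n+4\Lambda$, which gives the stated number of rounds. In the remaining case there are still at most $2^n$ phases, so the bound also holds in expectation.
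\qed

Randomness can be removed at the price of a logarithmic factor.

\begin{theorem}\label{th:det}
For every $w\geq1$, a deterministic algorithm lists the maximal/closed itemsets of $\Th_\SDB(C)$ with the time guarantee of Theorem~\ref{th:rand} and $O(1+n\log n/\log(w+1))$ rounds of width $w$.
\end{theorem}

\proof
Keep $L$, $U$, $\kappa$ and $\Lambda$ as above, and let $\rho=\lfloor\log\kappa/\log(n+1)\rfloor\geq2$. A phase first uses Lemma~\ref{lem:opt} to compute the largest size $\ell$ of a member of $U$, and stops if $U=\emptyset$. It then chooses at most $\kappa^2+1$ pairs $P_i\preceq Q_i$ so as to maximize $\sum_i|Q_i|$. Here $Q_i\in\Th$, and the $P_i$ are distinct members of $U$ of size greater than $\ell-\rho$. As before, the $Q_i$ are new targets, and there is at least one. They are output and added to $L$. The phase uses $O(\log\kappa/\log(w+1))$ rounds.

Each $Q_i$ belongs to $U$, so $|Q_i|\leq\ell$ and $Q_i$ contains at most $(n+1)^{\rho-1}\leq\kappa$ of the chosen sets $P$. If $\kappa^2+1$ pairs are chosen, the phase is therefore growing. If fewer are chosen, then by optimality every eligible member of $U$ occurs as some $P_i$, and $\ell$ decreases by at least $\rho$.

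The values $\rho$ of the phases of this second kind, except the last one, sum to at most $n$. Since $\log\kappa\leq2\rho\log(n+1)$, the sum of $\log\kappa$ over all phases is at most $2n\log(n+1)+4\Lambda$.
\qed

\begin{corollary}
All maximal/closed itemsets of $\Th_\SDB(C)$ can be listed in output-polynomial time with $O(n)$ calls in expectation, and with $O(n\log n)$ calls deterministically.
\end{corollary}

\section{On Mining under Black-Box Constraints}\label{sec:lower}

\subsection{Background on black-box constraints}

A constraint $c$ is a \emph{black box} if it can be used only through its values. The algorithm may evaluate $c(P)$ itself, and its calls may contain \emph{constraint gates}, which take $n$ wires describing $P$ and output $c(P)$. A call may use any number of auxiliary variables and may speak about many itemsets at once. The algorithms of Section~\ref{sec:upper} work in this model, as does any method that treats user constraints generically.

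An \emph{all-solutions call} designates some variables of a circuit. It returns one satisfying assignment for each feasible value of these variables. The time to read the list is charged to the algorithm.

\subsection{Our result}

An answer of the solver may contain many bits, so a lower bound does not follow from counting answers. We build a chain of $2^{\Omega(n)}$ theories, each with few targets. We then exhibit a solver whose answer to any call changes only a constant number of times along the chain, on average.

\begin{theorem}\label{th:lower}
Consider a randomized algorithm that uses at most $r$ rounds of width $w\geq1$, at most $T\geq1$ constraint gates per call, and at most $T$ direct evaluations. Suppose that, for every solver and every black-box constraint on $n$ items with at most $n^2$ maximal/closed itemsets, it lists them with probability at least $1/2$. Then
\[
(2r+1)\log(3w+1)\ \geq\ \lfloor\log n\rfloor\left\lfloor\frac{n}{2\log(4nT)}\right\rfloor-1 .
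\]
This holds even if $\SDB$ has a single transaction and the solver is deterministic and has no memory.
\end{theorem}

\proof

\emph{The itemsets.}
Let $\SDB$ consist of the transaction $\items$, so that closed and maximal coincide. Put
\[
a=\lfloor\log n\rfloor,\quad k=2^a,\quad b=\lceil\log 2T\rceil,\quad
d=\left\lfloor\frac{n}{2\log(4nT)}\right\rfloor .
\]
We may assume $d\geq1$. Since $2d(a+b)\leq n$, we can reserve disjoint blocks $A_1,B_1,\dots,A_d,B_d$, where each $A_i$ has $a$ pairs of items and each $B_i$ has $b$ pairs. An itemset \emph{stores} a bit string in a block if it contains one item of each pair, the first for a 0 and the second for a 1.

A \emph{node} is a word $v=(j_1,\dots,j_i)$ over $\{0,\dots,k-1\}$ with $1\leq i\leq d$. For $x\in\{0,1\}^b$, let $S(v,x)$ be the itemset that
\begin{itemize}
\item stores $j_1,\dots,j_i$ in $A_1,\dots,A_i$,
\item avoids $B_1,\dots,B_{i-1}$ and stores $x$ in $B_i$,
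\item contains all of $A_h\cup B_h$ for every $h>i$,
\end{itemize}
and contains nothing else. Distinct pairs $(v,x)$ give distinct itemsets, and
\begin{equation}\label{eq:prefix}
S(u,x)\subsetneq S(v,y)\iff v\text{ is a proper prefix of }u .
\end{equation}
The implication from right to left is checked block by block. For the converse, $u$ cannot be shorter than $v$, because $S(u,x)$ meets $B_{|u|}$. The blocks $A_h$ then force $v$ to be a prefix of $u$. If $u=v$, inclusion forces $x=y$ and is not strict.

\emph{The theories.}
Give each node $v$ an independent uniform \emph{tag} $\tau(v)\in\{0,1\}^b$. Let $J(v)$ be the interval of integers whose $d$-digit expansion in base $k$ starts with $v$. For $0\leq\theta<k^d$, let $c_\theta$ accept exactly the itemsets
\[
S(v,\tau(v))\quad\text{with}\quad J(v)\subseteq\{0,\dots,\theta-1\}.
\]
By (\ref{eq:prefix}), the targets correspond to the maximal intervals $J(v)$ inside $\{0,\dots,\theta-1\}$. These intervals partition that set, and there are at most $k-1$ of each length. So there are at most $d(k-1)\leq n^2$ targets, and they determine $\theta$.

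For instance, with $k=4$, $d=2$ and $\theta=9$, the targets come from the nodes $(0)$, $(1)$ and $(2,0)$. Their intervals are $\{0,\dots,3\}$, $\{4,\dots,7\}$ and $\{8\}$.

We view the index of $c_t$ as time, and say that $v$ is \emph{born} at time $1+\max J(v)$. Let $\mathcal F_t$ denote the tags of the nodes born by time $t$. They determine $c_0,\dots,c_t$, and the other tags are independent of them. An accepted itemset stays accepted at all later times.

\emph{The solver.}
For a call $\Gamma$, we define answers $\alpha_\Gamma(0),\alpha_\Gamma(1),\dots$ in turn. If $t>0$ and $\alpha_\Gamma(t-1)$ is an assignment that still satisfies $\Gamma$ under $c_t$, we keep it. Otherwise $\alpha_\Gamma(t)$ is the lexicographically first assignment satisfying $\Gamma$ under $c_t$, or $\bot$ if there is none. On the instance $c_\theta$, the solver answers $\alpha_\Gamma(\theta)$. This answer is correct, and it depends only on $\Gamma$ and the instance. Moreover, $\alpha_\Gamma(t)$ is determined by $\mathcal F_t$.

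We claim that for every $\Gamma$ and $t_0$,
\begin{equation}\label{eq:changes}
\mathbb E\big[\text{number of }t>t_0\text{ with }\alpha_\Gamma(t)\neq\alpha_\Gamma(t-1)\ \big|\ \mathcal F_{t_0}\big]\leq3 .
\end{equation}
Consider an assignment that is held at time $t=t_0$, or adopted at a time $t>t_0$. Evaluating $\Gamma$ on it under $c_t$ consults at most $T$ itemsets, and these are determined by $\mathcal F_t$. The assignment can be dropped later only if one of them is $S(v,\tau(v))$ for a node $v$ born after $t$. Given $\mathcal F_t$, this has probability at most $T2^{-b}\leq1/2$.

Let $D$ be the number of drops after $t_0$. At most $D+1$ assignments are held or adopted, counting repetitions. So, conditionally on $\mathcal F_{t_0}$, we have $\mathbb E D\leq(\mathbb E D+1)/2$, that is, $\mathbb E D\leq1$. A change that is not a drop goes from $\bot$ to an assignment, and there are at most $D+1$ of those. This proves (\ref{eq:changes}).

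\emph{Counting histories.}
Fix the random bits of the algorithm. A stretch of direct evaluations can be replaced by one call with $T$ constraint gates, whose unique solution is the sequence of values obtained. We may thus assume that there are no direct evaluations and exactly $2r+1$ rounds. The calls of each round, and the final output, are then functions of the \emph{history} of earlier answers. On histories that never occur we define these functions arbitrarily, within the limits $w$ and $T$.

For a fixed history $h$, let $Z_i(t,h)$ be the number of different continuations of $h$ by $i$ more rounds, as $\theta$ ranges over $\{t,\dots,k^d-1\}$. We prove by induction on $i$ that, for all $t$ and $h$,
\[
\mathbb E[Z_i(t,h)\mid\mathcal F_t]\leq(3w+1)^i .
\]
This is clear for $i=0$. For $i>0$, let $\alpha(t')$ be the tuple of answers at time $t'$ to the round that follows $h$. Let $I_{t'}=1$ if $t'=t$, or if $t'>t$ and $\alpha(t')\neq\alpha(t'-1)$. Let $I_{t'}=0$ otherwise. Every $\theta\geq t$ receives the answers $\alpha(t')$, where $t'$ is the last time up to $\theta$ with $I_{t'}=1$. Therefore
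\[
Z_i(t,h)\leq\sum_{t'\geq t}I_{t'}\,Z_{i-1}\big(t',\,h\cdot\alpha(t')\big).
\]
Both $I_{t'}$ and $\alpha(t')$ are determined by $\mathcal F_{t'}$. Conditioning each term on $\mathcal F_{t'}$, the induction hypothesis bounds its second factor by $(3w+1)^{i-1}$. By (\ref{eq:changes}), $\mathbb E[\sum_{t'}I_{t'}\mid\mathcal F_t]\leq3w+1$. This completes the induction.

Each complete history yields one output, which is correct for at most one $\theta$. For random tags and a uniform $\theta$, the probability of success is thus at most $(3w+1)^{2r+1}/k^d$. The same bound holds after averaging over the random bits. Since this probability is at least $1/2$ and $k^d=2^{ad}$, the theorem follows.
\qed

\begin{corollary}\label{cor:tight}
For bounded-error output-polynomial algorithms that mine maximal/closed itemsets under black-box constraints, the optimal cost is
\begin{enumerate}
\item $\Theta(n)$ calls;
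\item $\Theta(n/\log(w+1))$ rounds of width $w$, for every $w\leq n^{O(1)}$;
\item $\Theta(n/\log n)$ all-solutions calls.
\end{enumerate}
\end{corollary}

\proof
The instances of Theorem~\ref{th:lower} have $N=O(n)$ and $K\leq n^2$. An output-polynomial algorithm can thus be stopped after $T=n^{O(1)}$ steps, and the right-hand side of the theorem is $\Omega(n)$. Bounds in expectation are covered by Markov's inequality. With Theorem~\ref{th:rand}, this proves the first two claims.

A round of width $n$ can be performed by one all-solutions call, whose designated variables select one of the $n$ circuits. Conversely, an all-solutions call that returns at most $T$ assignments can be performed by a round of width $T$. Its $j$th call asks for $j$ solutions that differ on the designated variables, and has at most $T^2$ constraint gates. The third claim now follows from Theorems~\ref{th:rand} and~\ref{th:lower}.
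\qed

The constants in these lower bounds depend on the degree of the polynomial running time. The linear cost comes from the difficulty of recognizing a target. When targets can be recognized in polynomial time, as for maximal frequent itemsets, $O(\log(K+2))$ calls suffice: one asks for $j$ distinct targets and searches for the largest feasible $j$.

\section{On Mining under Explicit Constraints}\label{sec:explicit}

\subsection{Background on utility and lexicographic optimization}

In high utility mining \citep{chan}, each item $p$ of a transaction $t$ has a positive integer cardinality $v_t(p)$. We give every item unit profit, so that
\[
u(P)=\sum_{t\supseteq P}\ \sum_{p\in P}v_t(p).
\]
The \emph{minimum utility constraint} requires $u(P)\geq ut$ for a given threshold $ut$. \citet{bessiere} have proved that satisfying it is NP-complete.

For a formula $\varphi$ on $d$ variables, let $\theta(\varphi)\in\{0,1\}^d$ be its lexicographically largest model, or $0^d$ if it has none. \citet{krentel} has proved that computing $\theta(\varphi)$ is complete for $FP^{NP}$. In particular, every language of $P^{NP}$ can be decided in polynomial time from $\theta(\varphi)$, for a single formula $\varphi$ computed in polynomial time from the input.

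\subsection{Our result}

If $P=NP$, explicit constraints require no call at all, so a lower bound for them must be conditional. We replace the hidden tags of Section~\ref{sec:lower} by models of a formula. Hashing keeps the number of targets small.

\begin{theorem}\label{th:explicit}
Given a formula $\varphi$ on $d$ variables, one can build in randomized polynomial time a mining instance with two properties. Its list of targets always determines $\theta(\varphi)$ in polynomial time. With probability at least $9/10$, it has $O(d^3)$ targets. This holds
\begin{enumerate}
\item for maximal/closed itemsets, when $C$ consists of clauses with at most five literals;
\item for maximal itemsets, when $C$ consists of one minimum utility constraint.
\end{enumerate}
\end{theorem}

\proof

\emph{Construction with clauses.}
Let $H_0=\{0,1\}^d$, and let $H_j\subseteq\{0,1\}^d$ be a random $j$-cell for $1\leq j\leq d$. A \emph{slot} is a pair $(i,j)$ with $1\leq i\leq d$ and $0\leq j\leq d$. We order the slots by increasing $i$, then by decreasing $j$, and number them in this order. For the slot $\sigma=(i,j)$, take a circuit $G_\sigma$ of fan-in two that accepts $x$ if and only if $x$ satisfies $\varphi$, $x_i=1$ and $x\in H_j$.

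The items are an address block $A$ of $d$ pairs and, for each slot $\sigma$, a marker $y_\sigma$ and a block $B_\sigma$ with one pair for each input and gate of $G_\sigma$. The dataset has the single transaction $\items$. For each $\sigma=(i,j)$ and each $x$ accepted by $G_\sigma$, the theory has one itemset $S(i,j,x)$, which
\begin{itemize}
\item contains the markers $y_{\sigma'}$ with $\sigma'\geq\sigma$ and no others,
\item avoids the blocks of earlier slots and contains those of later slots,
\item stores $x$ and the values of the gates of $G_\sigma$ on $x$ in $B_\sigma$,
\item stores $x_1\cdots x_{i-1}0$ in the first $i$ pairs of $A$ and contains the rest of $A$.
\end{itemize}

Polynomially many short clauses define exactly this theory. We require the last marker and the implications $y_\sigma\rightarrow y_{\sigma+1}$, and we read $y_0$ as false. We require that $\neg y_\sigma$ makes $B_\sigma$ empty and that $y_{\sigma-1}$ makes it full. Under the condition $y_\sigma\wedge\neg y_{\sigma-1}$, we require one item per pair of $B_\sigma$, correct gate values, acceptance, and the prescribed contents of $A$. Each of these requirements splits into clauses on two markers and at most three other items.

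\emph{The targets.}
Comparing markers and blocks shows that $S(i,j,x)\subsetneq S(i',j',x')$ if and only if $(i',j')$ precedes $(i,j)$ and $x'_1\cdots x'_{i'-1}0$ is a prefix of $x_1\cdots x_{i-1}0$.

Write $\theta=\theta(\varphi)$. For each $i$ with $\theta_i=1$, let $X_i$ be the set of models that start with $\theta_1\cdots\theta_i$. Let $j_i$ be the largest $j$ such that $H_j$ meets $X_i$. We claim that the targets are the itemsets
\[
S(i,j_i,x)\quad\text{with }\theta_i=1\text{ and }x\in X_i\cap H_{j_i}.
\]
Consider any $S(i,j,x)$ in the theory. Suppose that $x$ first differs from $\theta$ at a position $i'<i$. Then $x_{i'}=0$ and $\theta_{i'}=1$, so $S(i',0,\theta)$ strictly contains $S(i,j,x)$.

Otherwise $\theta_i=1$ and $x\in X_i$. A superset $S(i',j',x')$ with $i'<i$ would make $x'$ a model larger than $\theta$, which is impossible. A strict superset with $i'=i$ exists exactly when $j<j_i$. This proves the claim. In particular, $\theta_i=1$ if and only if some target has a slot of the form $(i,j)$, so the targets determine $\theta$.

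\emph{Number of targets.}
Let $\lambda=20d$. We show that $|X_i\cap H_{j_i}|\leq4\lambda^2$ with probability at least $1-2/\lambda$. This is trivial if $|X_i|<\lambda$. Otherwise, choose $j^*\leq d$ with $\lambda\leq|X_i|2^{-j^*}<2\lambda$. By pairwise independence and Chebyshev's inequality, $H_{j^*}$ misses $X_i$ with probability at most $1/\lambda$. If it does not miss $X_i$, then $j_i\geq j^*$ and
\[
|X_i\cap H_{j_i}|\leq\sum_{j\geq j^*}|X_i\cap H_j| .
\]
The sum has expectation below $4\lambda$, so it exceeds $4\lambda^2$ with probability at most $1/\lambda$. By a union bound over $i$, there are at most $4d\lambda^2$ targets with probability at least $9/10$.

\emph{From clauses to utility.}
We express the same theory by one utility threshold. Let $V(P)$ be the number of clauses violated by $P$. For $S\subseteq\items$, let $f_S(P)$ be 1 if $P\cap S=\emptyset$ and 0 otherwise. The indicator that a clause is violated is a product of at most five factors $f_{\{p\}}$ or $1-f_{\{p\}}$. Expanding these products writes $-V$ as a sum of polynomially many terms $\pm f_S$. If $\beta$ is the number of negative terms, then $\beta-V$ is a sum of terms $f_S$ and $1-f_S$.

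For $p\notin S$, let $E_{p,S}(P)$ be 1 if $p\in P$ and $P\cap S=\emptyset$, and 0 otherwise. Given $S$, list the items as $p_1,\dots,p_n$ with $S=\{p_1,\dots,p_h\}$. A non-empty $P$ has exactly one first item in this list. Hence, on itemsets,
\[
1-f_S=\sum_{i\leq h}E_{p_i,\{p_1,\dots,p_{i-1}\}},\qquad
f_S=\sum_{i>h}E_{p_i,\{p_1,\dots,p_{i-1}\}} .
\]
So $\beta-V$ is a sum of $m$ functions $E_{p,S}$, where $m$ is polynomial.

Put $W=nm+1$ and build a new dataset. For each function $E_{p,S}$ in the sum, create the transaction $\items\setminus S$, with cardinality $W+1$ for $p$ and 1 for its other items. This transaction contributes $W\,E_{p,S}(P)+|P|\,f_S(P)$ to $u(P)$. Therefore
\[
W(\beta-V(P))\leq u(P)<W(\beta-V(P))+W .
\]
With $ut=W\beta$, an itemset has high utility exactly when it satisfies all the clauses. The theory and its maximal itemsets are unchanged.
\qed

\begin{corollary}
Suppose that maximal high utility itemsets, or maximal/closed itemsets under clauses, can be mined in output-polynomial time with $\log^{O(1)}n$ calls. Then every language of $P^{NP}$ can be decided in bounded-error polynomial time with polylogarithmically many calls. The same statement holds with rounds of polynomial width in place of calls.
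\end{corollary}

\proof
Apply Krentel's reduction and Theorem~\ref{th:explicit}. Run the miner for the time it needs on $O(d^3)$ targets, and read $\theta(\varphi)$ from its output. A constant number of repetitions reduces the error.
\qed

\section{Conclusion}\label{sec:concl}

We have determined how many shots are needed to mine maximal or closed itemsets under arbitrary constraints. In output-polynomial time, $O(n)$ calls or $O(n/\log n)$ all-solutions calls suffice, whatever the size of the output, and both bounds are optimal for black-box constraints. For explicit constraints we have proved hardness for $P^{NP}$, which is weaker evidence than a linear lower bound. Our algorithms use large calls, and we make no claim about the time a real solver would spend on them. We leave open whether a deterministic algorithm can match the $O(n)$ bound.

\end{document}
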